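\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\Op}{O_{\prec}}

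\begin{document}

\title{A Short Proof of the Central Limit Theorem for Conditional and
Unconditional Maximum Likelihood DoA Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ability of Maximum Likelihood (ML) Direction of Arrival (DoA) estimators
to resolve close sources depends on the joint fluctuations of their cost
functions at competing minima. Mestre and Vallet proved that, at any fixed
number of points, the conditional and unconditional ML costs approach
deterministic equivalents and have Gaussian fluctuations with explicit
covariances. Their setting is that of $N$ i.i.d.\ circular Gaussian snapshots
whose covariance spectrum is bounded away from zero and infinity, $M$ antennas
with $M$ asymptotically proportional to $N$, and full-rank steering matrices
for $K<M$ sources with $K/N$ bounded away from one. The central limit theorem
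also requires a nondegeneracy condition on the points. This paper gives an
elementary proof of both results under the same assumptions. Revealing the
snapshots one at a time factors the determinant in the unconditional cost
exactly. The deterministic equivalent is read from this factorization, and the
logarithmic term of the covariance comes from a scalar recursion. Stieltjes
transforms, contour integrals and limit theorems of random matrix theory are
not needed.
\end{abstract}

\begin{IEEEkeywords}
DoA Estimation, Maximum Likelihood, Log-determinant, Martingales, Central
Limit Theorem.
\end{IEEEkeywords}

\section{Introduction}

Maximum Likelihood (ML) estimators of the directions of arrival (DoAs) of
several sources minimize a random function with many local minima. The
function depends on whether the source signals are treated as unknown constants
(conditional ML, or CML) or as Gaussian variables (unconditional ML, or UML).
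With few snapshots or weak signals, a spurious minimum may fall below the
correct one and produce an outlier. Following Athley \cite{athley}, the
probability of this event is assessed by comparing the values of the cost at
finitely many deterministic points, which calls for the joint law of these
values.

Mestre and Vallet \cite{mv} found the asymptotic form of this law for Gaussian
observations, when the number of antennas $M$ and the number of snapshots $N$
grow at the same rate. The number of sources $K<M$ may also grow, and may lie
on either side of $N$, as long as $K/N$ stays away from one. The CML cost is a
sum of independent terms and is easy to handle. The difficulty is in the UML
cost, which contains the log-determinant of a compression of the sample
covariance matrix. Different points give different compressions of the same
data, and the corresponding population matrices need not commute.

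Central limit theorems (CLTs) for such statistics are usually proved by one of
two methods. The first expands the resolvent in martingale differences and
estimates the bias separately. It is due to Bai and Silverstein \cite{bs}, and
Li, Li and Yao \cite{lly} extended it to several sample covariance matrices
whose population covariances are real and commute. The second, developed in
\cite{hklnp}, combines Gaussian integration by parts with the Poincar\'e--Nash
inequality. The proof in \cite{mv}, which is the only one we know for the
result in question, follows the second method. It starts from known theorems on
the Stieltjes transform and on the location of sample eigenvalues. It then
derives a joint CLT for analytic spectral statistics from estimates on products
of up to three resolvents. This leaves the centering and the covariance in the
form of single and double contour integrals with logarithmic integrands, which
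are evaluated through identities among the roots of several auxiliary
equations. These steps occupy nine appendices.

Here we prove the two main results of \cite{mv}, its Theorems 1 and 2, under
their original assumptions and by a direct argument. We pass from the
population covariance to the sample covariance in $N$ steps, each of which adds
one snapshot and removes one copy of the population matrix. The determinant
then factors exactly, with a leading constant that gives the deterministic
equivalent. A second order Taylor expansion turns the rest of the
log-determinant into a martingale, with no separate computation of the bias.
The conditional covariances $h_n$ of two such martingales satisfy
$h_n\approx h_{n-1}+h_{n-1}^2$, so they add up to approximately
$-\log(1-Nh_0)$. This is the logarithm in the covariance formula. Beyond
elementary probability and linear algebra, we use only Burkholder's inequality
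and the martingale CLT. The auxiliary CLT for general analytic statistics
\cite[Theorem 4]{mv} is neither used nor reproved.

Several of the ingredients are known. The closest is the interpolation of Cheng
and Montanari \cite{cm}, who exchange samples for adaptively chosen multiples of
the population covariance in order to approximate resolvent traces in ridge
regression. Adding rank-one terms while moving a spectral parameter goes back
to Mar\v{c}enko and Pastur \cite{mp}. It also underlies the barrier method
\cite{bss,sv}, and its continuous-time counterpart yields CLTs for Dyson
Brownian motion \cite{hl}. Writing a determinant as a product of quadratic forms
and applying a martingale CLT is Girko's method of perpendiculars; see
\cite{nv}. What we add is the observation that, with a constant step, the
interpolation is accurate at the scale of the fluctuations and gives the
centering and the joint covariance directly in closed form.

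Section \ref{sec:main} defines the cost functions and states the two theorems,
which are proved in Sections \ref{sec:first} and \ref{sec:second}. Section
\ref{sec:concl} gives the conclusions. Two routine estimates are proved in the
appendices.

\section{ML Cost Functions and Main Asymptotic Results}\label{sec:main}

Let $\bY=[\mathbf{y}(1),\ldots,\mathbf{y}(N)]\in\mathbb{C}^{M\times N}$ collect
the snapshots, let $\hat{\bR}=\bY\bY^H/N$, and let
$\bA(\theta)\in\mathbb{C}^{M\times K}$ be the steering matrix of a vector
$\theta$ of $K$ directions. We fix an integer $L$ and deterministic sequences of
points $\theta_M^{(\ell)}$, $\ell=1,\ldots,L$, and write
\[
\bA_\ell=\bA(\theta_M^{(\ell)}),\qquad
\bU_\ell=\bA_\ell(\bA_\ell^H\bA_\ell)^{-1/2},\qquad
\bP_\ell^\perp=\bI_M-\bU_\ell\bU_\ell^H,\qquad \Kt=\min(K,N).
\]

\subsection{Conditional ML}

The CML cost at the $\ell$th point measures the power received outside the
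column space of $\bA_\ell$:
\[
\hat\eta_C^{(\ell)}=\frac1M\tr[\bP_\ell^\perp\hat{\bR}].
\]

\subsection{Unconditional ML}

The UML cost, including its extension to $K>N$ in \cite{mv}, is
\[
\hat\eta_U^{(\ell)}=\frac{M-\Kt}{M}\log\hat\sigma_\ell^2+\frac1M\hat\Delta_\ell,
\qquad
\hat\sigma_\ell^2=\frac{\tr[\bP_\ell^\perp\hat{\bR}]}{M-\Kt},
\]
where, with $\bZ_\ell=\bU_\ell^H\bY\in\mathbb{C}^{K\times N}$,
\[
\hat\Delta_\ell=
\begin{cases}
\log\det(\bZ_\ell\bZ_\ell^H/N), & K<N,\\
\log\det(\bZ_\ell^H\bZ_\ell/N), & K>N.
\end{cases}
\]

\subsection{First order behavior}

The assumptions are those of \cite{mv}, with the same numbering.

\textbf{(As1)} $M=M(N)$, and $M/N$ has a finite positive limit as
$N\to\infty$.

\textbf{(As2)} The snapshots are i.i.d.\ $\mathcal{CN}(0,\bR)$. The spectrum of
$\bR$ lies in a fixed interval $[r_-,r_+]\subset(0,\infty)$.

\textbf{(As3)} $K=K(N)<M$, and either $\limsup K/N<1$ (oversampled regime) or
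$\liminf K/N>1$ (undersampled regime).

\textbf{(As4)} The smallest eigenvalue of each $\bA_\ell^H\bA_\ell$ has a
positive lower bound independent of $N$.

The $K\times K$ matrix $\bSig_\ell=\bU_\ell^H\bR\bU_\ell$ has its spectrum in
$[r_-,r_+]$. Let $t_\ell\ge0$ be the unique nonnegative solution of
\begin{equation}\label{eq:t}
\tr[\bSig_\ell(\bSig_\ell+t_\ell\bI_K)^{-1}]=\Kt .
\end{equation}
Thus $t_\ell=0$ if $K<N$ and $t_\ell>0$ if $K>N$. The deterministic equivalents
are
\[
\bar\eta_C^{(\ell)}=\frac1M\tr[\bP_\ell^\perp\bR],\qquad
\bar\eta_U^{(\ell)}=\frac{M-\Kt}{M}\log\sigma_\ell^2+\frac1M\bar\Delta_\ell,
\qquad
\sigma_\ell^2=\frac{\tr[\bP_\ell^\perp\bR]}{M-\Kt},
\]
where
\begin{equation}\label{eq:Dbar}
\bar\Delta_\ell=
\begin{cases}
\log\det\bSig_\ell-(N-K)\log(1-K/N)-K, & K<N,\\
\log\det(\bSig_\ell+t_\ell\bI_K)-(K-N)\log t_\ell-N, & K>N.
\end{cases}
\end{equation}
In the notation of \cite{mv}, $t_\ell=-\phi_0^{(\ell)}$, where
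$\phi_0^{(\ell)}=0$ for $K<N$ as in \cite[Appendix B]{mv}. The expressions
\cite[(9)--(10)]{mv} reduce to $\bar\eta_U^{(\ell)}$ when their $M\times M$
determinants are split along the column space of $\bA_\ell$ and its orthogonal
complement.

\begin{theorem}[{\cite[Theorem 1]{mv}}]\label{th:first}
Assume (As1)--(As4). For every $\ell$, both
$\hat\eta_C^{(\ell)}-\bar\eta_C^{(\ell)}$ and
$\hat\eta_U^{(\ell)}-\bar\eta_U^{(\ell)}$ tend to zero almost surely.
\end{theorem}

\begin{IEEEproof}
See Section \ref{sec:first}.
\end{IEEEproof}

\subsection{Second order behavior}

The fluctuations are described by the positive semidefinite matrices
\[
\cP_\ell^\perp=\bR^{1/2}\bP_\ell^\perp\bR^{1/2},\qquad
\cQ_\ell=\bR^{1/2}\bA_\ell\left[\bA_\ell^H(\bR+t_\ell\bI_M)\bA_\ell\right]^{-1}
\bA_\ell^H\bR^{1/2}
\]
and the numbers $q_{\ell m}=N^{-1}\tr[\cQ_\ell\cQ_m]\ge0$. Lemma \ref{lem:cov}
below shows that $q_{\ell m}<1$ for large $N$.

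\textbf{(As5)} The smallest eigenvalues of the $L\times L$ matrices
$\bW_P=(N^{-1}\tr[\bP_\ell^\perp\bP_m^\perp])_{\ell,m}$ and
$\bW_Q=(q_{\ell m})_{\ell,m}$ have a positive lower bound independent of $N$.

An underlined symbol denotes the column vector of the $L$ corresponding values.

\begin{theorem}[{\cite[Theorem 2]{mv}}]\label{th:second}
Assume (As1)--(As5), and define
\begin{align*}
\{\Gamma_C\}_{\ell,m}&=\frac1N\tr[\cP_\ell^\perp\cP_m^\perp],\\
\{\Gamma_U\}_{\ell,m}&=
\frac{\tr[\cP_\ell^\perp\cP_m^\perp]}{N\sigma_\ell^2\sigma_m^2}
+\frac{\tr[\cP_\ell^\perp\cQ_m]}{N\sigma_\ell^2}
+\frac{\tr[\cP_m^\perp\cQ_\ell]}{N\sigma_m^2}-\log(1-q_{\ell m}).
\end{align*}
Then each of
$M\Gamma_C^{-1/2}(\underline{\hat\eta}_C-\underline{\bar\eta}_C)$ and
$M\Gamma_U^{-1/2}(\underline{\hat\eta}_U-\underline{\bar\eta}_U)$ converges in
law to $\mathcal{N}(0,\bI_L)$.
\end{theorem}

\begin{IEEEproof}
See Section \ref{sec:second}.
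\end{IEEEproof}

\section{Proof of Theorem \ref{th:first}}\label{sec:first}

In this section we assume (As1)--(As4), fix $\ell$ and omit it from the
notation. We derive an expansion of $\hat\Delta$ that is precise enough for both
theorems.

Throughout, $N$ is large, and $C,c$ are positive constants that may change from
line to line. The spectral, Frobenius and trace norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_*$. An event holds \emph{with overwhelming
probability} (w.o.p.) if, for every $s>0$, it fails with probability at most
$C_sN^{-s}$. We write $X=O(a)$ if $|X|\le Ca$ w.o.p. Following \cite{eky}, we
write $X=\Op(a)$ if, for every $\delta>0$, $|X|\le N^\delta a$ w.o.p. All such
statements are uniform in the snapshot index. By the union bound, they can be
multiplied, and they can be summed or maximized over that index. By the
Borel--Cantelli lemma, $X=\Op(N^{-1/2})$ implies $X\to0$ almost surely.

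The vectors $\bx_n=\bR^{-1/2}\mathbf{y}(n)$ are i.i.d.\
$\mathcal{CN}(0,\bI_M)$. Let $\cF_n=\sigma(\bx_1,\ldots,\bx_n)$ and
\[
\psi_n(\bB)=\bx_n^H\bB\bx_n-\tr\bB .
\]
A sequence of $M\times M$ matrices $\bB_n$ is \emph{predictable} if each $\bB_n$
is $\cF_{n-1}$-measurable.

\begin{lemma}\label{lem:quad}
Let $\bB_n$ be predictable and let $b=b(N)>0$ be deterministic.

(i) If $\bB_n$ is Hermitian and $\|\bB_n\|_F\le b$ surely, then given
$\cF_{n-1}$ the variable $\psi_n(\bB_n)$ has mean zero and variance
$\tr\bB_n^2$. Moreover, $\mathbb{E}|\psi_n(\bB_n)|^p\le C_pb^p$ for all
$p\ge2$.

(ii) If $\|\bB_n\|_F=O(b)$, then $\psi_n(\bB_n)=\Op(b)$ and
$\sum_{n\le k}\psi_n(\bB_n)=\Op(b\sqrt N)$, uniformly in $n,k\le N$. If the
$\bB_n$ are also Hermitian, then
$\sum_{n\le N}(\psi_n(\bB_n)^2-\tr\bB_n^2)=\Op(b^2\sqrt N)$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:quad}.
\end{IEEEproof}

\subsection{An exact factorization}

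Put $\bT=\bR^{1/2}\bU$. Then $\bT^H\bT=\bSig$, the columns of $\bZ$ are
$\bz_n=\bT^H\bx_n$, and $\cQ=\bT(\bSig+t\bI)^{-1}\bT^H$. For $\epsilon>0$ and
$0\le n\le N$, define
\[
\bS_n=tN\bI_K+(N-n)\bSig+\frac1\epsilon\sum_{i=1}^n\bz_i\bz_i^H,\qquad
\bG_n=\bT\bS_n^{-1}\bT^H .
\]
Almost surely $\bZ$ has full rank, and then every $\bS_n$ is positive definite.
Consecutive matrices are related by
\[
\bS_n+\bT^H\bT=\bS_{n-1}+\epsilon^{-1}\bz_n\bz_n^H .
\]
Invert both sides with the matrix inversion lemma, and multiply by $\bT$ on the
left and $\bT^H$ on the right. This gives
\begin{equation}\label{eq:rec}
\bG_n(\bI+\bG_n)^{-1}=\bG_{n-1}-\bPi_n,\qquad
\bPi_n=\frac{\bG_{n-1}\bx_n\bx_n^H\bG_{n-1}}{d_n},\qquad
d_n=\epsilon+\bx_n^H\bG_{n-1}\bx_n .
\end{equation}
Taking determinants instead gives
$\det\bS_n\det(\bI+\bG_n)=\epsilon^{-1}d_n\det\bS_{n-1}$, and hence
\begin{equation}\label{eq:prod}
\frac{\epsilon^N\det\bS_N}{N^K\det(\bSig+t\bI)}
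=\prod_{n=1}^N\frac{d_n}{\det(\bI+\bG_n)} .
\end{equation}

We now choose $\epsilon=1-\Kt/N$. In the oversampled regime this number is
positive and $\bS_N=\bZ\bZ^H/\epsilon$. The left side of \eqref{eq:prod} is then
\[
(1-K/N)^{N-K}\,\frac{\det(\bZ\bZ^H/N)}{\det\bSig}.
\]
In the undersampled regime the choice is $\epsilon=0$, which we interpret as the
limit $\epsilon\downarrow0$. Each $\bG_n$ decreases in the positive
semidefinite order as $\epsilon\downarrow0$, so it has a limit, which we still
call $\bG_n$. Since
$\epsilon^N\det\bS_N=(tN)^{K-N}\det(\epsilon tN\bI_N+\bZ^H\bZ)$, the left side
of \eqref{eq:prod} tends to
\[
t^{K-N}\,\frac{\det(\bZ^H\bZ/N)}{\det(\bSig+t\bI)}>0 .
\]
The limits of the $d_n$ are therefore positive, and \eqref{eq:rec} remains valid
at $\epsilon=0$.

Comparing the last two displays with \eqref{eq:Dbar}, we obtain in both regimes
the exact identity
\begin{equation}\label{eq:exact}
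\hat\Delta-\bar\Delta=\sum_{n=1}^N
\Big[\log d_n-\log\det(\bI+\bG_n)+\frac{\Kt}{N}\Big].
\end{equation}
The matrices $\bG_n$ are positive semidefinite and $\cF_n$-measurable, and
$\bG_0=\cQ/N$. Define
\[
\xi_n=\psi_n(\bG_{n-1}),\qquad v_n=\tr\bG_{n-1}^2,\qquad
\beta_n=\tr\bG_n-\Kt/N .
\]
Equation \eqref{eq:t} and the choice of $\epsilon$ say precisely that
\begin{equation}\label{eq:d}
\beta_0=0,\qquad d_n=1+\beta_{n-1}+\xi_n .
\end{equation}

\begin{remark}
If $\bR=\bI$ and $K>N$, then $tN=K-N$ and $(K-n)\bG_n$ is an orthogonal
projector of rank $K-n$. In this case every $\beta_n$ vanishes, the $d_n$ are
independent gamma variables of mean one, and \eqref{eq:prod} is Bartlett's
factorization. We show next that $\beta_n$ remains very small in general.
\end{remark}

\subsection{Approximate conservation of traces}

The following bound is the last point at which the two regimes are treated
separately.

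\begin{lemma}\label{lem:norm}
$\|\bG_n\|=O(N^{-1})$ uniformly in $0\le n\le N$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:norm}.
\end{IEEEproof}

Since $M\le CN$, a product of $k$ such matrices has Frobenius norm
$O(N^{1/2-k})$ and trace norm $O(N^{1-k})$. In particular $v_n=O(N^{-1})$, and
$\xi_n=\Op(N^{-1/2})$ by Lemma \ref{lem:quad}. Because
$\bx_n^H\bG_{n-1}^2\bx_n\le\|\bG_{n-1}\|\,d_n$, we also have
\[
\rho_n:=\tr\bPi_n=\|\bPi_n\|_*=O(N^{-1}).
\]
By \eqref{eq:rec}, the increment $\bD_n=\bG_n-\bG_{n-1}$ satisfies
\begin{equation}\label{eq:D1}
\bD_n=\bG_n^2(\bI+\bG_n)^{-1}-\bPi_n,\qquad\text{so}\qquad
\|\bD_n\|_*=O(N^{-1}),\quad\|\bD_n+\bPi_n\|=O(N^{-2}).
\end{equation}
The matrix $\bE_n=\bG_n^2(\bI+\bG_n)^{-1}-\bG_{n-1}^2$ equals
$\bD_n\bG_n+\bG_{n-1}\bD_n-\bG_n^3(\bI+\bG_n)^{-1}$. Therefore
\begin{equation}\label{eq:D2}
\bD_n=\bG_{n-1}^2-\bPi_n+\bE_n,\qquad\|\bE_n\|_*=O(N^{-2}).
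\end{equation}

\begin{lemma}\label{lem:trace}
Uniformly in $1\le n\le N$:

(i) $\beta_n=\Op(N^{-1})$ and $d_n=1+\Op(N^{-1/2})$.

(ii) If $\bB_n$ is predictable and $\|\bB_n\|=O(1)$, then
$\tr[\bB_n\bD_n]=\Op(N^{-3/2})$.
\end{lemma}

\begin{IEEEproof}
(i) Let $\mu_n=\psi_n(v_n\bG_{n-1}-\bG_{n-1}^2)$. The argument of $\psi_n$ is
predictable and has Frobenius norm $O(N^{-3/2})$. By Lemma \ref{lem:quad},
$\mu_n=\Op(N^{-3/2})$ and $\sum_{n\le k}\mu_n=\Op(N^{-1})$. Inserting
\eqref{eq:d} into the identity $\rho_nd_n=v_n+\psi_n(\bG_{n-1}^2)$ and
rearranging gives
\[
(1+\xi_n)(v_n-\rho_n)=\mu_n+\rho_n\beta_{n-1}.
\]
We divide by $1+\xi_n=1+\Op(N^{-1/2})$ and take the trace of \eqref{eq:D2}:
\[
\beta_n-\beta_{n-1}=v_n-\rho_n+O(N^{-2})
=\mu_n+O(|\beta_{n-1}|/N)+\Op(N^{-2}).
\]
Now sum over $n$, starting from $\beta_0=0$. For every $\delta>0$ we find that,
w.o.p.,
\[
|\beta_k|\le N^{\delta-1}+\frac CN\sum_{n<k}|\beta_n|
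\qquad\text{for all }k\le N .
\]
By induction, $|\beta_k|\le(1+C/N)^kN^{\delta-1}\le e^CN^{\delta-1}$. The
estimate of $d_n$ follows from \eqref{eq:d}.

(ii) The matrix $\mathbf{C}_n=\bG_{n-1}\bB_n\bG_{n-1}$ is predictable, with
trace $O(N^{-1})$ and Frobenius norm $O(N^{-3/2})$. By \eqref{eq:D2}, part (i)
and Lemma \ref{lem:quad},
\[
\tr[\bB_n\bD_n]
=\frac{(d_n-1)\tr\mathbf{C}_n-\psi_n(\mathbf{C}_n)}{d_n}+O(N^{-2})
=\Op(N^{-3/2}).
\]
\end{IEEEproof}

\subsection{Expansion of the cost functions}

\begin{proposition}\label{prop:exp}
Under (As1)--(As4),
\[
\hat\Delta-\bar\Delta=\sum_{n=1}^N\psi_n(\bG_{n-1})+\Op(N^{-1/2}).
\]
\end{proposition}

\begin{IEEEproof}
Lemma \ref{lem:trace}(ii) with $\bB_n=\bI$ gives
$\beta_n=\beta_{n-1}+\Op(N^{-3/2})$, and \eqref{eq:D1} gives
$\tr\bG_n^2=v_n+O(N^{-2})$. Since $\beta_{n-1}=\Op(N^{-1})$,
$\xi_n=\Op(N^{-1/2})$ and $\tr\bG_n^3=O(N^{-2})$, Taylor's formula yields
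\begin{align*}
\log d_n&=\beta_{n-1}+\xi_n-\tfrac12\xi_n^2+\Op(N^{-3/2}),\\
\log\det(\bI+\bG_n)-\Kt/N&=\beta_{n-1}-\tfrac12v_n+\Op(N^{-3/2}).
\end{align*}
The terms $\beta_{n-1}$ cancel in \eqref{eq:exact}, which becomes
\[
\hat\Delta-\bar\Delta=\sum_{n=1}^N\xi_n-\frac12\sum_{n=1}^N(\xi_n^2-v_n)
+\Op(N^{-1/2}).
\]
The second sum is $\Op(N^{-1/2})$ by Lemma \ref{lem:quad}(ii) with
$b=N^{-1/2}$.
\end{IEEEproof}

From the definitions of the costs,
\begin{align}
M(\hat\eta_C-\bar\eta_C)&=\sum_{n=1}^N\psi_n(\cP^\perp/N),\label{eq:C}\\
M(\hat\eta_U-\bar\eta_U)&=(M-\Kt)\log(1+\tau)+\hat\Delta-\bar\Delta,\qquad
\tau=\frac{\hat\sigma^2}{\sigma^2}-1
=\sum_{n=1}^N\psi_n\Big(\frac{\cP^\perp}{N\tr\cP^\perp}\Big).\label{eq:U}
\end{align}
By Lemma \ref{lem:quad} and Proposition \ref{prop:exp}, both \eqref{eq:C} and
$\hat\Delta-\bar\Delta$ are $\Op(1)$. Since $K<M$, we have
$0<\|\cP^\perp\|_F\le\tr\cP^\perp$, so Lemma \ref{lem:quad} with $b=1/N$ gives
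$\tau=\Op(N^{-1/2})$. Hence $\hat\eta_C-\bar\eta_C$ and $\hat\eta_U-\bar\eta_U$
are $\Op(N^{-1/2})$, and Theorem \ref{th:first} follows.

\section{Proof of Theorem \ref{th:second}}\label{sec:second}

We restore the index $\ell$ and write $\bG_n^{(\ell)}$ for the matrices of
Section \ref{sec:first}. The main remaining step is to add up the conditional
covariances of the martingales in Proposition \ref{prop:exp}.

\begin{lemma}\label{lem:cov}
Under (As1)--(As4), for all $\ell,m$ and large $N$, we have
$q_{\ell m}\le1-c$ and
\[
\sum_{n=0}^{N-1}\tr[\bG_n^{(\ell)}\bG_n^{(m)}]
=-\log(1-q_{\ell m})+\Op(N^{-1/2}).
\]
\end{lemma}

\begin{IEEEproof}
Unprimed symbols refer to $\ell$ and primed symbols to $m$. Let
$h_n=\tr[\bG_n\bG_n']$. Then $0\le h_n=O(N^{-1})$, $Nh_0=q_{\ell m}$, and
\[
h_n-h_{n-1}=\tr[\bG_{n-1}'\bD_n]+\tr[\bG_{n-1}\bD_n']+\tr[\bD_n\bD_n'] .
\]
The first two terms are $\Op(N^{-5/2})$, by Lemma \ref{lem:trace}(ii) applied to
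$N\bG_{n-1}'$ and to $N\bG_{n-1}$. By \eqref{eq:D1}, the third is
\[
\tr[\bPi_n\bPi_n']+O(N^{-3})
=\frac{|h_{n-1}+\psi_n(\bG_{n-1}\bG_{n-1}')|^2}{d_nd_n'}+O(N^{-3}).
\]
Here $\psi_n(\bG_{n-1}\bG_{n-1}')=\Op(N^{-3/2})$ and
$d_nd_n'=1+\Op(N^{-1/2})$. We arrive at the scalar recursion
\begin{equation}\label{eq:ric}
h_n=h_{n-1}+h_{n-1}^2+\Op(N^{-5/2}).
\end{equation}

To solve it, let $w_n=\prod_{i=0}^{n-1}(1-h_i)$, with $w_0=1$. These numbers lie
in $(0,1]$ w.o.p. By \eqref{eq:ric},
\[
w_nh_n-w_{n-1}h_{n-1}=w_{n-1}\left[(1-h_{n-1})h_n-h_{n-1}\right]=\Op(N^{-5/2}).
\]
Thus $w_nh_n=h_0+\Op(N^{-3/2})$. Since $w_n-w_{n+1}=w_nh_n$, it follows that
\[
w_N=1-\sum_{n=0}^{N-1}w_nh_n=1-q_{\ell m}+\Op(N^{-1/2}).
\]
On the other hand, $-\log w_N=\sum_{n<N}h_n+O(N^{-1})=O(1)$, so $w_N$ is bounded
away from zero w.o.p. The deterministic number $1-q_{\ell m}$ is therefore at
least some $c>0$ for large $N$. Taking logarithms completes the proof.
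\end{IEEEproof}

From now on we also assume (As5). The diagonal entries of $\bW_P$ equal
$(M-K)/N$, so $M-K\ge cN$. Hence $\tr\cP_\ell^\perp\ge cN$ and
$\sigma_\ell^2\ge c$. The variable $\tau$ in \eqref{eq:U} is \eqref{eq:C}
divided by $\tr\cP_\ell^\perp$, so it is now $\Op(N^{-1})$. Consequently
$(M-\Kt)\log(1+\tau)=(M-\Kt)\tau+\Op(N^{-1})$.

We treat the two methods together, omitting the subscripts $C$ and $U$. Set
\[
\bB_n^{(\ell)}=\frac{\cP_\ell^\perp}{N}\quad\text{(CML)},\qquad
\bB_n^{(\ell)}=\frac{\cP_\ell^\perp}{N\sigma_\ell^2}+\bG_{n-1}^{(\ell)}
\quad\text{(UML)}.
\]
These matrices are Hermitian and predictable, with Frobenius norm
$O(N^{-1/2})$. They satisfy
\begin{align}
M(\hat\eta^{(\ell)}-\bar\eta^{(\ell)})
&=\sum_{n=1}^N\psi_n(\bB_n^{(\ell)})+\Op(N^{-1/2}),\label{eq:mart}\\
\sum_{n=1}^N\tr[\bB_n^{(\ell)}\bB_n^{(m)}]
&=\{\Gamma\}_{\ell,m}+\Op(N^{-1/2}).\label{eq:var}
\end{align}
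For CML both relations hold with no error term. For UML, \eqref{eq:mart} follows
from \eqref{eq:U} and Proposition \ref{prop:exp}. To obtain \eqref{eq:var},
expand the product into four terms. One is deterministic, and one is given by
Lemma \ref{lem:cov}. For the two mixed terms, summing Lemma \ref{lem:trace}(ii)
from $\bG_0^{(m)}=\cQ_m/N$ gives, uniformly in $n$,
\[
\tr[\cP_\ell^\perp\bG_n^{(m)}]=\frac1N\tr[\cP_\ell^\perp\cQ_m]+\Op(N^{-1/2}).
\]

Next we check that $\Gamma\ge c\,\bI_L$, by the same short argument as in
\cite{mv}. For $\mathbf{a}\in\mathbb{R}^L$,
\[
\mathbf{a}^T\Gamma_C\mathbf{a}
=\frac1N\Big\|\bR^{1/2}\sum_\ell a_\ell\bP_\ell^\perp\,\bR^{1/2}\Big\|_F^2
\ge r_-^2\,\mathbf{a}^T\bW_P\mathbf{a}.
\]
Expanding the logarithm shows that $\Gamma_U$ is the Gram matrix of the matrices
$N^{-1/2}(\sigma_\ell^{-2}\cP_\ell^\perp+\cQ_\ell)$ plus
$\sum_{k\ge2}\bW_Q^{\circ k}/k$, where $\circ$ denotes the entrywise product. By
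the Schur product theorem,
$\Gamma_U\ge\frac12\bW_Q\circ\bW_Q\ge\frac12\lambda_{\min}(\bW_Q)^2\,\bI_L$.

Finally, we use the martingale CLT in its Lyapunov form
\cite[Theorem 35.12]{bil}. Suppose that, for each $N$, the variables
$X_1,\ldots,X_N$ are real martingale differences, that
$\sum_n\mathbb{E}[X_n^2|\cF_{n-1}]\to1$ in probability, and that
$\sum_n\mathbb{E}X_n^4\to0$. Then $\sum_nX_n$ converges in law to
$\mathcal{N}(0,1)$.

Fix a unit vector $\mathbf{u}\in\mathbb{R}^L$. The vector
$\mathbf{a}=\Gamma^{-1/2}\mathbf{u}$ is bounded, so
$\bB_n=\sum_\ell a_\ell\bB_n^{(\ell)}$ satisfies $\|\bB_n\|_F\le CN^{-1/2}$
w.o.p. Replace $\bB_n$ by zero whenever this bound fails. The sequence remains
predictable and, w.o.p., is unchanged. By Lemma \ref{lem:quad}(i) and
\eqref{eq:var}, the variables $X_n=\psi_n(\bB_n)$ are martingale differences with
\[
\sum_{n=1}^N\mathbb{E}[X_n^2|\cF_{n-1}]=\sum_{n=1}^N\tr\bB_n^2
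=1+\Op(N^{-1/2}),\qquad\sum_{n=1}^N\mathbb{E}X_n^4\le\frac CN .
\]
In view of \eqref{eq:mart},
$M\mathbf{u}^T\Gamma^{-1/2}(\underline{\hat\eta}-\underline{\bar\eta})$ converges
in law to $\mathcal{N}(0,1)$. Theorem \ref{th:second} follows by the
Cram\'er--Wold device.

\section{Conclusions}\label{sec:concl}

The first and second order theorems of Mestre and Vallet follow from the
factorization \eqref{eq:prod} and the recursion \eqref{eq:ric}, in both the
oversampled and the undersampled regime. The argument also explains their
formulas. The equation for $t_\ell$ is the condition that centers the factors
$d_n$ at one, the matrix $\cQ_\ell/N$ is the starting point of the
interpolation, and $-\log(1-q_{\ell m})$ is the covariance accumulated along it.
As in \cite{mv}, the results do not cover $K/N\to1$ or a number of evaluation
points that grows with $N$.

\appendices

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

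Write $\|X\|_p=(\mathbb{E}|X|^p)^{1/p}$. Burkholder's inequality
\cite[Theorem 2.10]{hh}, followed by Minkowski's inequality, shows that real
martingale differences $X_i$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_iX_i\Big\|_p^2\le C_p\sum_i\|X_i\|_p^2,\qquad p\ge2 .
\end{equation}

(i) Condition on $\cF_{n-1}$ and diagonalize $\bB_n$. By unitary invariance,
$\psi_n(\bB_n)$ has the law of $\sum_i\lambda_i(E_i-1)$, where the $\lambda_i$
are the eigenvalues of $\bB_n$ and the $E_i$ are independent exponential
variables of mean one. This gives the mean and the variance, and \eqref{eq:burk}
gives the moment bound.

(ii) By separating Hermitian and skew-Hermitian parts, we may assume that
$\bB_n$ is Hermitian. Replace $\bB_n$ by zero when $\|\bB_n\|_F>Cb$. This
preserves predictability and, w.o.p., changes nothing. By (i), both
$\psi_n(\bB_n)$ and $\psi_n(\bB_n)^2-\tr\bB_n^2$ are then martingale
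differences, with $L^p$ norms at most $C_pb$ and $C_pb^2$. By \eqref{eq:burk},
their partial sums have $L^p$ norms at most $C_pb\sqrt N$ and $C_pb^2\sqrt N$.
Markov's inequality with $p$ arbitrarily large gives the three claims.

\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}

Since $\|\bT\|^2\le r_+$, it suffices to show that $\bS_n\ge cN\bI$ for all $n$,
w.o.p.

In the undersampled regime, \eqref{eq:t} gives $N\ge Kr_-/(r_-+t)$, that is,
$t\ge r_-(K/N-1)\ge c$. Hence $\bS_n\ge cN\bI$ for every $\epsilon>0$, and the
resulting bound on $\bG_n$ passes to the limit $\epsilon\downarrow0$.

In the oversampled regime, let $k=\lceil(N+K)/2\rceil$. Both $N-k$ and $k-K$ are
at least $c_0N$, for a constant $c_0>0$. For $n\le k$ we have
$\bS_n\ge(N-k)r_-\bI$. For $n\ge k$, since $\epsilon\le1$, we have
$\bS_n\ge\bSig^{1/2}\bW\bW^H\bSig^{1/2}$, where
$\bW=\bSig^{-1/2}[\bz_1,\ldots,\bz_k]$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries.
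It remains to show that $\bW\bW^H\ge cN\bI$ w.o.p. This is well known, and we
include the usual net argument for completeness.

For a unit vector $\mathbf{u}\in\mathbb{C}^K$, the variable
$V=\|\bW^H\mathbf{u}\|^2$ is a sum of $k$ independent exponential variables of
mean one. Its density at $s$ is at most $s^{k-1}/(k-1)!$, and
$\mathbb{E}e^{V/2}=2^k$. Therefore
\[
\mathbb{P}(V\le a^2k)\le(ea^2)^k\quad(a>0),\qquad
\mathbb{P}(V\ge16k)\le(2e^{-8})^k .
\]
For $0<\gamma<1$, comparing volumes gives a $\gamma$-net of the unit sphere of
$\mathbb{C}^K$ with at most $(3/\gamma)^{2K}$ points. A union bound over a
$1/2$-net shows that $\|\bW\|\le8\sqrt k$, except with probability at most
$(72e^{-8})^k$. A union bound over a $\gamma$-net shows that
$\|\bW^H\mathbf{u}\|\ge9\gamma\sqrt k$ at all of its points, except with
probability at most
\[
(3/\gamma)^{2K}(81e\gamma^2)^k\le(729e\,\gamma^{2c_0})^N .
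\]
Choose the constant $\gamma$ so that this is at most $2^{-N}$. Outside these two
exponentially unlikely events, every unit vector satisfies
$\|\bW^H\mathbf{u}\|\ge9\gamma\sqrt k-8\gamma\sqrt k=\gamma\sqrt k$. Since
$k\ge N/2$, the lemma follows.

\end{document}
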